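\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{Gradient descent for rank-one matrix estimation:\\
an elementary derivation of the time evolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bodin and Macris computed the high-dimensional limits of the overlap and the cost along spherical gradient descent in the spiked Wigner model. Their proof combines the isotropic local semi-circle law with a stability analysis of non-linear integro-differential equations. We give a short, self-contained proof of the same formulas. The problem reduces to one scalar linear Volterra equation. Its kernel converges by a count of walks, and the Catalan recursion turns the limiting equation into a first order linear differential equation. No limit theorem for random matrices is quoted, and no bound on the operator norm is needed. The proof uses only four moments of the noise, and it gives a shorter formula for the overlap, free of double integrals.
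\end{abstract}

\section{Introduction}

The spiked Wigner model is one of the few non-convex estimation problems for which the learning curve of gradient descent is known explicitly at all times. The formula is due to Bodin and Macris \cite{BM}. The aim of this note is to prove it from first principles.

A deterministic signal $\theta^*\in\mathbb R^n$ with $\|\theta^*\|^2=n$ is observed through
$Y=\theta^*\theta^{*T}+\sqrt{n/\lambda}\,\xi$.
Here $\lambda>0$ is fixed and $\xi$ is a real symmetric noise matrix. The estimator starts at a deterministic point $\theta_0$ of the sphere $\mathbb S^{n-1}(\sqrt n)$ and follows the projected gradient of the cost $\mathcal H$:
\begin{equation}\label{eq:ode}
\frac{d\theta}{dt}=-\eta\Bigl(I-\frac{\theta\theta^T}{n}\Bigr)\nabla\mathcal H(\theta),
\qquad
\mathcal H(\theta)=\frac{\|Y-\theta\theta^T\|_F^2-\|Y-\theta^*\theta^{*T}\|_F^2}{2n^2},
\end{equation}
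where $\eta>0$. The problem is to find the overlap $\langle\theta^*,\theta\rangle/n$ and the cost at times of order $n/\eta$, as $n\to\infty$.

\medskip\noindent
{\bf Contribution:} We reprove the main theorem of \cite{BM} and its companion for the cost (theorems \ref{th:overlap} and \ref{th:cost}). The proof in \cite{BM} has three substantial parts, and each is replaced by a more elementary one.
\begin{enumerate}
\item Its probabilistic inputs are the isotropic local semi-circle law \cite{BEKYY} and the confinement of the spectrum to a neighbourhood of $[-2,2]$. We need neither. After truncating the entries, each shape of walk contributes at most $1$ to a moment, whatever its length and whatever $n$. The moments are therefore bounded by Bell numbers, and this suffices to pass to the limit term by term in the exponential series.
\item It proves a stability estimate for a coupled non-linear system whose unknowns are functions on a complex contour. We only need the Neumann series of one scalar linear equation.
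\item It solves the limiting system by Laplace transforms and contour integrals. We differentiate once.
\end{enumerate}
Beyond basic analysis and probability, we quote two textbook identities, \eqref{eq:catalan} for Catalan numbers and \eqref{eq:bell} for Bell numbers.

\medskip\noindent
{\bf Related Work:} The dynamics is Oja's flow \cite{Oja}, and its solution by a normalized matrix exponential is classical \cite{YHM}. The same linearization underlies the analysis of the spherical spin glass \cite{CD,BDG}, and Bodin and Macris used a matrix version in later work \cite{BM2}. Closest to our deterministic step is the work of Liang, Sen and Sur \cite{LSS} on Langevin dynamics with a soft constraint and rotationally invariant noise. They obtain the analogues of \eqref{eq:phat} and of the Volterra equation \eqref{eq:limit}, and they solve the latter by contour inversion of its Laplace transform. Chen, Giapitzakis and Shen \cite{CGS} treat a discrete version of that dynamics with sub-Gaussian Wigner noise, from a random start and over much longer times. The hypotheses of these two papers do not cover the noise allowed in \cite{BM}.

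The semi-circle law in a fixed direction is well known, and is a weak consequence of \cite{BEKYY}. Noiry \cite{Noiry} computed the limiting spectral measure of the spiked matrix in the direction of the spike from a local law, and remarked that simpler arguments suffice at the macroscopic scale. One could shorten \cite{BM} by combining the explicit flow with such results and with a bound on the extreme eigenvalues, but the probabilistic work would then lie in the citations. We do this work directly by Wigner's moment method (see \cite[Section 2.1]{AGZ}), which Duy \cite{Duy} applied to a coordinate direction. Bounds on moments by numbers of set partitions are familiar for sparse random matrices \cite{BG}, and Dembo and Gheissari \cite{DG} used Taylor expansion in time to prove universality of disordered dynamics. What this note adds is the combination of these ideas into a short complete proof, and the solution in the time domain of section \ref{sec:solution}.

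\medskip\noindent
{\bf Organization of the paper:} Section \ref{sec:results} states the results. The proof of theorem \ref{th:overlap} occupies sections \ref{sec:equations} (exact equations at finite $n$), \ref{sec:concentration} (passage to the limit) and \ref{sec:solution} (solution of the limiting equation). The cost is treated in appendix \ref{app:cost}.

\medskip
Throughout, the entries $\xi_{ij}$, $i\le j$, are independent and satisfy: (i) $\E\xi_{ij}=0$; (ii) $\E\xi_{ij}^2=1$ for $i\ne j$; (iii) the variables $\xi_{ij}^4$ are uniformly integrable over all $i,j,n$. If there is one fixed law off the diagonal and one on it, (iii) just means finite fourth moments. It also holds whenever $\sup\E|\xi_{ij}|^5<\infty$. So the setting of \cite{BM}, where all moments are finite, is included. We write $H=n^{-1/2}\xi$ and $(f*g)(\tau)=\int_0^\tau f(\tau-s)g(s)\,ds$. For random functions on $[0,\infty)$, the notation $f_n\rightrightarrows f$ means that $\sup_{[0,T]}|f_n-f|\to0$ in probability for every $T<\infty$.

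\section{Analytical solutions}\label{sec:results}

Introduce the unit vectors $u=\theta^*/\sqrt n$, $v=\theta_0/\sqrt n$, $y=\theta/\sqrt n$ and the matrices
\[
W=H/\sqrt\lambda,\qquad A=Y/n=uu^T+W .
\]
We have $\nabla\mathcal H(\theta)=2n^{-2}(\|\theta\|^2\theta-Y\theta)$. In the rescaled time $\tau=2\eta t/n$, equation \eqref{eq:ode} thus becomes
\begin{equation}\label{eq:oja}
\frac{dy_\tau}{d\tau}=Ay_\tau-\langle y_\tau,Ay_\tau\rangle\,y_\tau,\qquad y_0=v .
\end{equation}
This is the equation analyzed in \cite[Section 3]{BM}; see section \ref{sec:discussion} for the unit of time. We set $\theta_\tau=\sqrt n\,y_\tau$, and the overlap is $q(\tau)=\langle\theta^*,\theta_\tau\rangle/n=\langle u,y_\tau\rangle$.

\subsection{Main results}

Let $\mu_{\rm sc}(ds)=\frac1{2\pi}\sqrt{4-s^2}\,ds$ on $[-2,2]$, let $m_k$ be its $k$-th moment, and put
\begin{equation}\label{eq:M}
M_\lambda(\tau)=\int e^{s\tau/\sqrt\lambda}\,\mu_{\rm sc}(ds)=\sum_{k\ge0}\frac{m_k}{\lambda^{k/2}}\frac{\tau^k}{k!}.
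\end{equation}
The odd moments vanish and the even ones are the Catalan numbers \cite[Section 2.1.1]{AGZ}. Equivalently,
\begin{equation}\label{eq:catalan}
m_0=1,\qquad m_1=0,\qquad m_{k+2}=\sum_{j=0}^k m_jm_{k-j}\quad(k\ge0).
\end{equation}

\begin{theorem}[Overlap; Theorem 1 of \cite{BM}]\label{th:overlap}
Fix $\lambda>0$ and $\alpha\in[-1,1]$, and suppose that $q(0)=\alpha$ for every $n$. Then $q\rightrightarrows\hat q/\sqrt{\hat p}$, where
\begin{align}
\hat q(\tau)&=\alpha e^{(1+\frac1\lambda)\tau}\Bigl[1-\frac1\lambda\int_0^\tau e^{-(1+\frac1\lambda)s}M_\lambda(s)\,ds\Bigr],\label{eq:qhat}\\
\hat p(\tau)&=M_\lambda(2\tau)+2\alpha\int_0^\tau\hat q(s)M_\lambda(2\tau-s)\,ds
+\int_0^\tau\!\!\int_0^\tau\hat q(r)\hat q(s)M_\lambda(2\tau-r-s)\,dr\,ds.\label{eq:phat}
\end{align}
\end{theorem}

\begin{theorem}[Cost; Theorem 2 of \cite{BM}]\label{th:cost}
With the same hypotheses, $\mathcal H(\theta_\tau)\rightrightarrows1-\frac12\frac{d}{d\tau}\ln\hat p(\tau)$.
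\end{theorem}

\subsection{Discussion}\label{sec:discussion}

The proof also shows that \eqref{eq:phat} simplifies to
\begin{equation}\label{eq:short}
\hat p(\tau)=(1-\alpha^2)M_\lambda(2\tau)+\alpha\,\hat q(2\tau).
\end{equation}
Numerical evaluation and large time analysis of the overlap therefore involve only $M_\lambda$ and the single integral in \eqref{eq:qhat}.

In \cite{BM} the rescaled time is written $\tau=\eta t/n$, and the factor $2$ in $\nabla\mathcal H$ is dropped in passing from \eqref{eq:ode} to \eqref{eq:oja}. The formulas there, like ours, describe \eqref{eq:oja}. For \eqref{eq:ode} read literally at $t=\tau n/\eta$, the limiting overlap and cost should be evaluated at $2\tau$.

\section{Integral equations}\label{sec:equations}

Let $x_\tau=e^{\tau A}v$, and for unit vectors $a,b$ define
\[
\hat q_n(\tau)=\langle u,x_\tau\rangle,\qquad
\hat p_n(\tau)=\|x_\tau\|^2,\qquad
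K_{ab}(\tau)=\langle a,e^{\tau W}b\rangle=K_{ba}(\tau).
\]

\begin{proposition}\label{prop:exact}
For every realization of the noise, $y_\tau=x_\tau/\|x_\tau\|$, so that $q=\hat q_n/\sqrt{\hat p_n}$. Moreover,
\begin{align}
\hat q_n&=K_{uv}+K_{uu}*\hat q_n,\label{eq:qn}\\
\hat p_n(\tau)&=K_{vv}(2\tau)+2\int_0^\tau\hat q_n(s)K_{uv}(2\tau-s)\,ds
+\int_0^\tau\!\!\int_0^\tau\hat q_n(r)\hat q_n(s)K_{uu}(2\tau-r-s)\,dr\,ds,\label{eq:pn}\\
\hat p_n(\tau)&=(K_{vv}+K_{uv}*\hat q_n)(2\tau).\label{eq:pn2}
\end{align}
\end{proposition}

\begin{proof}
Since $x_\tau'=Ax_\tau$ and $\|x_\tau\|'=\langle x_\tau,Ax_\tau\rangle/\|x_\tau\|$, the curve $x_\tau/\|x_\tau\|$ solves \eqref{eq:oja}. The solution is unique because the vector field is smooth. Variation of constants in $x_\tau'=Wx_\tau+\hat q_n(\tau)u$ gives
\[
x_\tau=e^{\tau W}v+\int_0^\tau\hat q_n(s)\,e^{(\tau-s)W}u\,ds .
\]
The inner product with $u$ is \eqref{eq:qn}, and the squared norm is \eqref{eq:pn}. The inner product with $v$ at time $2\tau$ is \eqref{eq:pn2}, because $\|x_\tau\|^2=\langle v,x_{2\tau}\rangle$ by the symmetry of $A$.
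\end{proof}

\section{Concentration results}\label{sec:concentration}

\subsection{Analysis of the kernels}

The noise enters \eqref{eq:qn}--\eqref{eq:pn2} only through the three kernels. All the probability in the proof is in the following statement.

\begin{proposition}\label{prop:kernel}
For deterministic unit vectors $a,b\in\mathbb R^n$, which may depend on $n$,
\[
K_{ab}-\langle a,b\rangle M_\lambda\rightrightarrows0
\qquad\text{and}\qquad
K_{ab}'-\langle a,b\rangle M_\lambda'\rightrightarrows0 .
\]
\end{proposition}

\begin{proof}
{\it A) Truncation.} Put $X_{ij}=H_{ij}\one(|H_{ij}|\le1)$. By the union bound and (iii),
\[
\mathbb P(X\ne H)\le\max_{i,j}\E\bigl[\xi_{ij}^4\one(|\xi_{ij}|>\sqrt n)\bigr]\to0,
\]
so we may replace $H$ by $X$. For $i\ne j$ and every integer $r\ge1$,
\begin{equation}\label{eq:entry}
n|\E X_{ij}^r|\le1,\qquad n\E X_{ij}^r=\one(r=2)+O(n^{-1/2}).
\end{equation}
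Indeed $\E X_{ij}=-\E[H_{ij}\one(|H_{ij}|>1)]$. Hence the nonnegative numbers $|\E X_{ij}|$, $\frac1n-\E X_{ij}^2$ and $\E|X_{ij}|^r$, $r\ge3$, are each bounded both by $\E H_{ij}^2=1/n$ and by $\E|H_{ij}|^3=O(n^{-3/2})$. On the diagonal, $|\E X_{ii}^r|\le\min(1,\E|H_{ii}|)=O(n^{-1/2})$.

Let $G$ be a connected multigraph, with loops allowed, on $V$ of the indices $1,\dots,n$. Let $X_G$ be the product of the $X_{ij}$ over its edges, with multiplicity. Call $G$ a \emph{double tree} if it is a tree with every edge taken exactly twice; a single vertex without edges counts as one. By independence, $\E X_G$ factorizes over the distinct entries. Apply \eqref{eq:entry} to the $V-1$ entries of a spanning tree. Any remaining factor is at most $1$ in modulus and is $O(n^{-1/2})$. Thus
\begin{equation}\label{eq:graph}
|\E X_G|\le n^{1-V},\qquad
\E X_G=n^{1-V}\bigl[\one(G\text{ is a double tree})+O(n^{-1/2})\bigr].
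\end{equation}
The implied constants may depend on the number of edges. The first bound has no constant, which will matter in step D.

\smallskip
{\it B) Mean.} For $k\ge0$ write
\[
Z_k=\langle a,X^kb\rangle=\sum_{w=(i_0,\dots,i_k)}a_{i_0}b_{i_k}X_w,
\]
where the walk $w$ is viewed as the multigraph of its $k$ steps. The \emph{shape} of a list of indices is the partition of its positions that records which indices are equal. Since $|a_{i_0}b_{i_k}|\le\frac12(a_{i_0}^2+b_{i_k}^2)$, the walks of a given shape with $V$ blocks satisfy
\begin{equation}\label{eq:weight}
\sum_w|a_{i_0}b_{i_k}|\le n^{V-1}.
\end{equation}
By \eqref{eq:graph}, each shape contributes at most $1$ in modulus to $\E Z_k$. So, with $B_j$ the number of partitions of a set of size $j$,
\begin{equation}\label{eq:dom}
|\E Z_k|\le B_{k+1}\qquad\text{for all }n\text{ and }k .
\end{equation}

Now fix $k$. Shapes that are not double trees contribute $O(n^{-1/2})$. A double tree has even degrees, so a walk tracing it has $i_0=i_k$. For such a shape, $\sum_wa_{i_0}b_{i_k}=\langle a,b\rangle(n-1)\cdots(n-V+1)$, and the contribution is $\langle a,b\rangle+O(n^{-1/2})$.

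There is one double tree shape of length $0$ and none of length $1$. Removing the two crossings of the first edge splits a double tree walk of length $k+2$ into an ordered pair of vertex-disjoint double tree walks of total length $k$. This is a bijection on shapes. The numbers of these shapes therefore obey \eqref{eq:catalan}, and
\[
\E Z_k=\langle a,b\rangle m_k+O(n^{-1/2}).
\]

{\it C) Variance.} Still with $k$ fixed, and with $w'=(j_0,\dots,j_k)$,
\[
\operatorname{Var}Z_k=\sum_{w,w'}a_{i_0}b_{i_k}a_{j_0}b_{j_k}\bigl(\E X_wX_{w'}-\E X_w\,\E X_{w'}\bigr).
\]
Only pairs that use a common entry of $X$ contribute. Fix one of the finitely many shapes of such a pair. The $2k$ steps form a connected multigraph $G$, say on $V$ vertices. Either the two walks share two vertices, or they share a loop and neither is a double tree. In both cases \eqref{eq:graph} gives $\E X_w\,\E X_{w'}=O(n^{-V})$.

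If $G$ is not a double tree, the covariance is $O(n^{1/2-V})$ by \eqref{eq:graph}. The moduli of the weights sum to at most $n^{V-1}$, as in \eqref{eq:weight}, because $|a_{j_0}b_{j_k}|\le1$.

If $G$ is a double tree, the covariance is $O(n^{1-V})$. Each walk crosses a common edge exactly once. This edge separates the tree, so $i_0\ne i_k$ and $j_0\ne j_k$. The moduli of the weights are at most $\frac12(a_{i_0}^2b_{i_k}^2+a_{j_0}^2b_{j_k}^2)$, and thus sum to at most $n^{V-2}$.

Hence $\operatorname{Var}Z_k=O(n^{-1/2})$. With step B, this gives $\E|Z_k-\langle a,b\rangle m_k|\to0$ for each $k$.

\smallskip
{\it D) Summation.} The Bell numbers have exponential generating function $\exp(e^z-1)$ \cite[Section 1.6]{Wilf}. Its derivative is
\begin{equation}\label{eq:bell}
\sum_{j\ge0}B_{j+1}\frac{z^j}{j!}=\exp(z+e^z-1)\qquad(z\in\mathbb R).
\end{equation}
Fix $R>0$. Taking $z=4R$ gives $B_{2k+1}(4R)^{2k}\le C_R^2\,(2k)!\le C_R^2\,4^k(k!)^2$, with $C_R$ depending only on $R$. Next, $Z_k^2\le\|X^kb\|^2=\langle b,X^{2k}b\rangle$, so \eqref{eq:dom} for the pair $(b,b)$ gives $\E Z_k^2\le B_{2k+1}$. Therefore
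\[
\frac{R^k}{k!}\,\E|Z_k|\le C_R\,2^{-k}\qquad\text{for all }n\text{ and }k .
\]
Since also $|m_k|\le2^k$, dominated convergence for series yields
\[
\E\sum_{k\ge0}\frac{R^k}{k!}\,\bigl|Z_k-\langle a,b\rangle m_k\bigr|\to0 .
\]
Take $R=(T+1)/\sqrt\lambda$. For $\tau\in[0,T]$, both $\tau^k$ and its derivative are at most $(T+1)^k$. So on the event $X=H$, by \eqref{eq:M}, the last sum bounds both $|K_{ab}-\langle a,b\rangle M_\lambda|$ and $|K_{ab}'-\langle a,b\rangle M_\lambda'|$ on $[0,T]$. Markov's inequality finishes the proof.
\end{proof}

\subsection{Concentration of the unnormalized overlap}

\begin{corollary}\label{cor:volterra}
The equation
\begin{equation}\label{eq:limit}
g=\alpha M_\lambda+M_\lambda*g
\end{equation}
has a unique continuous solution $g$ on $[0,\infty)$. It satisfies $\alpha g\ge0$, and $\hat q_n\rightrightarrows g$.
\end{corollary}

\begin{proof}
Work in $C[0,T]$ with the uniform norm. Convolving $f$ with $K$ a total of $j$ times gives a function of norm at most $\|f\|(T\|K\|)^j/j!$. By iteration, $h=f+K*h$ therefore has the unique solution
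\[
h=f+K*f+K*K*f+\cdots .
\]
The series converges uniformly on bounded sets of pairs $(f,K)$, so $h$ depends continuously on $(f,K)$. For $(f,K)=(\alpha M_\lambda,M_\lambda)$, each term is $\alpha$ times a nonnegative function. Finally, $K_{uv}\rightrightarrows\alpha M_\lambda$ and $K_{uu}\rightrightarrows M_\lambda$ by proposition \ref{prop:kernel}, so \eqref{eq:qn} and continuity give $\hat q_n\rightrightarrows g$.
\end{proof}

\section{Solution of the integral equation and overlap}\label{sec:solution}

\begin{proof}[Proof of theorem \ref{th:overlap} and of \eqref{eq:short}]
{\it A) The function $\hat q$.} Because $\frac{\tau^i}{i!}*\frac{\tau^j}{j!}=\frac{\tau^{i+j+1}}{(i+j+1)!}$, the recursion \eqref{eq:catalan} says that
\[
M_\lambda(0)=1,\qquad M_\lambda'=\tfrac1\lambda\,M_\lambda*M_\lambda .
\]
The right side of \eqref{eq:limit} is continuously differentiable. Differentiate it, and then use \eqref{eq:limit} twice:
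\[
g'=g+\alpha M_\lambda'+M_\lambda'*g
=g+\tfrac1\lambda M_\lambda*(\alpha M_\lambda+M_\lambda*g)
=g+\tfrac1\lambda M_\lambda*g
=\bigl(1+\tfrac1\lambda\bigr)g-\tfrac\alpha\lambda M_\lambda .
\]
With $g(0)=\alpha$, this integrates to \eqref{eq:qhat}. Thus $g=\hat q$ and $\hat q_n\rightrightarrows\hat q$.

\smallskip
{\it B) The function $\hat p$.} Every function on the right side of \eqref{eq:pn} now converges in the sense of $\rightrightarrows$. Hence $\hat p_n\rightrightarrows\hat p$, with $\hat p$ given by \eqref{eq:phat}. Taking the same limit in \eqref{eq:pn2} shows that
\begin{equation}\label{eq:p2}
\hat p(\tau)=(M_\lambda+\alpha M_\lambda*\hat q)(2\tau).
\end{equation}
This is \eqref{eq:short}, because $M_\lambda*\hat q=\hat q-\alpha M_\lambda$. Since $\alpha\hat q\ge0$, it also gives $\hat p(\tau)\ge M_\lambda(2\tau)\ge1$, the last step by Jensen's inequality. We may therefore divide, and $q=\hat q_n/\sqrt{\hat p_n}\rightrightarrows\hat q/\sqrt{\hat p}$.
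\end{proof}

\section{Conclusion}

On bounded time intervals, the overlap depends on the noise only through three matrix elements of $e^{\tau W}$, and their limits follow from counting walks. The Catalan recursion serves twice: it identifies these limits, and it solves the resulting Volterra equation. Like the theorems of \cite{BM}, the argument does not address times that grow with $n$, such as those needed to leave a random initialization. For that regime see \cite{CGS}.

\appendix
\section{The limit of the cost}\label{app:cost}

\begin{proof}[Proof of theorem \ref{th:cost}]
On the sphere the quartic terms of $\mathcal H$ cancel. Since $\hat p_n'(\tau)=2\langle x_\tau,Ax_\tau\rangle$, we get
\[
\mathcal H(\theta_\tau)=\langle u,Au\rangle-\langle y_\tau,Ay_\tau\rangle
=1+K_{uu}'(0)-\frac{\hat p_n'(\tau)}{2\hat p_n(\tau)} .
\]
By proposition \ref{prop:kernel}, $K_{uu}'(0)\to M_\lambda'(0)=0$ in probability. Differentiate \eqref{eq:pn2}, using $K_{uv}(0)=\alpha$. The same proposition and $\hat q_n\rightrightarrows\hat q$ give
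\[
\tfrac12\hat p_n'(\tau)=\bigl(K_{vv}'+\alpha\hat q_n+K_{uv}'*\hat q_n\bigr)(2\tau)
\;\rightrightarrows\;
\bigl(M_\lambda'+\alpha\hat q+\alpha M_\lambda'*\hat q\bigr)(2\tau).
\]
By \eqref{eq:p2} the limit is $\frac12\hat p'(\tau)$. The theorem follows because $\hat p_n\rightrightarrows\hat p\ge1$.
\end{proof}

\end{document}
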